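\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\fh}{\widehat f}
\newcommand{\mb}{\bar m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nc}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Effective behavior of $\ell_p$-based Laplacian\\[4pt] regularization on arbitrary graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The $\ell_p$-based Laplacian method extends labels given on a few vertices of a weighted graph by minimizing the $p$-Dirichlet energy. Its theory rests almost entirely on geometric random graphs and their continuum limits. We give a finite-sample theory that holds on every connected weighted graph and for every $p\in[2,\infty)$, when vertices are labeled independently at random. A fixed point equation assigns a deterministic weight to each vertex, and yields a number $\eta\in(0,1)$ that measures the width of the spikes at the labels. We prove that the interpolant of bounded noisy labels equals the solution of a deterministic penalized regression problem with these weights, up to a weighted $\ell_1$ error polynomial in $\eta$. A converse shows that $\eta\to0$ is also necessary for the noise to be averaged out at every constant fraction of the labeling rate. For any value of $\eta$, the same weights determine how many noiseless labels are needed to recover all functions of given energy, up to a logarithmic factor in the number of labels and a factor $O(p)$ in the accuracy. No constant depends on the graph. On $d$-dimensional geometric graphs with $N$ vertices, $n$ labels and degree $D\gtrsim\log N$, we obtain sharp error rates for all $p\ge2$. The phase transition is located at $p=d/(1-\log D/\log(N/n))$.
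\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning predicts the labels of many points from the labels of a few, using a graph that records which points are similar. Let $G=(V,E,w)$ be a finite connected graph with positive edge weights, and suppose that values $Y_x$ are revealed on a subset $S\subset V$. For $p\ge2$, the $\ell_p$-based Laplacian method returns the solution $\fh$ of
\begin{equation}\label{eq:interp}
\min_f\ J(f):=\sum_{xy\in E}w_{xy}^p|f(x)-f(y)|^p\qquad\text{subject to $f(x)=Y_x$ for all $x\in S$.}
\end{equation}
The case $p=2$ is harmonic extension \cite{ZGL}. With few labels, it can produce a nearly constant function with a spike at each labeled vertex \cite{NSZ}.

El Alaoui, Cheng, Ramdas, Wainwright and Jordan \cite{ECRWJ} studied \eqref{eq:interp} on $d$-dimensional geometric random graphs, with a fixed number of labels and infinitely many unlabeled points. They found that the limiting problem is degenerate for $p\le d$, and they recommended $p=d+1$. They closed by asking what happens when the number of labels also grows, whether these phenomena belong to the geometric model, and what can be said about a general graph at a finite sample size. They also pointed out that $d$ is usually unknown.

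Later work has sharpened the geometric picture \cite{ST,CST}, using continuum limits and, for $p=2$, random walks. A general graph has no dimension and no continuum limit, and for $p\ne2$ the solution is not linear in the labels. One therefore needs a quantity, computable from the graph, that takes over the role of the comparison between $p$ and $d$.

\paragraph{Our contributions:} Suppose that each vertex $x$ is labeled independently with probability $\beta(x)$. We show that the method is governed by the positive solution $a$ of
\begin{equation}\label{eq:fp}
a(x)=\min\Big\{J(\psi)+\sum_{y\in V}\beta(y)a(y)|\psi(y)|^p\ :\ \psi(x)=1\Big\},\qquad x\in V.
\end{equation}
In words, $a(x)$ is the cost of moving the value at $x$ by one unit against the graph and the average pull of the labels.

Our main result (Theorem~\ref{thm:main}) compares $\fh$ with the minimizer of the deterministic objective
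\[
J(g)+\sum_{x}\beta(x)a(x)\,\E|Y_x-g(x)|^p .
\]
The two are close whenever the second term in \eqref{eq:fp} accounts, on average, for a small share $\eta$ of the minimum. A converse shows that noise survives when this share is not small. Thus thin spikes are exactly what allows interpolation to average noise. Whether the result is constant or informative is a separate question, which the deterministic problem answers.

Our second group of results needs no condition on $\eta$. It determines from \eqref{eq:fp} how many noiseless labels are required, both for an energy ball (Theorem~\ref{thm:unif}) and for an individual target (Theorem~\ref{thm:fixed}).

Finally, we solve \eqref{eq:fp} up to constants on geometric graphs of bandwidth $h$ (Theorem~\ref{thm:geo}). One consequence is that a labeling rate $\beta\gg h^p$ suffices for consistency, for every $p\ge2$ and down to the connectivity scale, when the number of labels grows. For labels spread over the domain and $\ell_1$ error, this is the well-posedness statement that Calder, Slep\v{c}ev and Thorpe \cite{CST} left open for $p>2$.

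\section{Sampling model}\label{sec:model}

Fix $p\in[2,\infty)$ and let $q=p/(p-1)$. Except in the geometric setting, $c$ and $C$ are positive constants that depend only on $p$. For $\nu:V\to\R_+$ we write $\nu(u)=\sum_x\nu(x)u(x)$.

Fix a labeling rate $\beta:V\to[0,1)$ with $n:=\sum_x\beta(x)>1$. For $\theta>0$, the random set $S_\theta$ contains each $x$ independently with probability $\min\{1,\theta\beta(x)\}$. The labels $Y_x\in[-1,1]$ are independent of each other and of $S_\theta$, and their distributions are arbitrary. They are \emph{noiseless with target $f$} if $Y_x=f(x)$. Let $\fh_\theta$ be the unique solution of \eqref{eq:interp} for $S=S_\theta$, with $\fh_\theta=0$ if $S_\theta$ is empty. Truncation shows that $|\fh_\theta|\le1$.

\paragraph{The strength of a label}
For $b:V\to(0,\infty)$, let $Tb(x)$ be the right-hand side of \eqref{eq:fp} with $b$ in place of $a$.

\begin{lemma}\label{lem:fp}
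Equation \eqref{eq:fp} has a unique positive solution $a$. If $b\le Tb$ then $b\le a$, and if $b\ge Tb$ then $b\ge a$. The iterates of $T$ started from $b_0(x)=\sum_yw_{xy}^p/(1-\beta(x))$ decrease to $a$.
\end{lemma}

The proof is in Appendix~\ref{app:tools}. Each iteration consists of convex minimizations that do not involve the labels. We call the minimizer $\psi_x$ in \eqref{eq:fp} the \emph{spike} at $x$, and we set
\[
m=\beta a,\qquad M=\sum_xm(x),\qquad \mb=m/M,\qquad \En(u)=J(u)+m(|u|^p).
\]
The \emph{spike width} is
\begin{equation}\label{eq:eta}
\eta=\frac1M\sum_x\beta(x)\,m(\psi_x^p)=\sum_x\mb(x)\,\frac{m(\psi_x^p)}{\En(\psi_x)}\in(0,1).
\end{equation}
When $\beta$ is constant, $\mb$ is uniform on vertex-transitive graphs, by uniqueness. It is within constant factors of uniform on the geometric graphs of Section~\ref{sec:geo}.

\section{Variational problem and related error bounds}

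Define the deterministic smoother
\begin{equation}\label{eq:smoother}
g_\theta=\arg\min_g\Big\{J(g)+\theta\sum_xm(x)\,\E|Y_x-g(x)|^p\Big\}.
\end{equation}
It is unique by strict convexity, and $|g_\theta|\le1$.

\begin{theorem}\label{thm:main}
The following hold for every graph and every labeling rate.
\begin{enumerate}
\item[(a)] For all label distributions and all $\theta\in(0,1]$,
\[
\E\,\mb\big(|\fh_\theta-g_\theta|\big)\le C\,\theta^{-1/p}\,\eta^{1/(4p^3)}.
\]
\item[(b)] If the labels are uniform random signs, then $g_\theta=0$, while for all $0<\theta\le c\,\eta^{4p^2}$,
\[
\E\,\mb\big(|\fh_\theta|\big)\ge c\,\theta\eta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) identifies the penalty exactly, and not only up to constants. The case $\theta=1$ is the original problem.

When $\eta$ is not small, the weights $m$ still determine the size of the error. Let $\pi$ be any probability distribution on $V$, for instance the uniform one. For $R>0$ put
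\[
\mathcal F(R)=\{f:\ |f|\le1,\ J(f)\le R^p\},\qquad
U(R)=\max\{\pi(u):\ 0\le u\le1,\ \En(u)\le R^p\}.
\]
The number $U(R)$ is the value of a deterministic convex program.

\begin{theorem}\label{thm:unif}
Suppose that the labels are noiseless with target $f$. For every integer $k\ge1$,
\[
\E\sup_{f\in\mathcal F(R)}\pi\big(|\fh_{4k}-f|\big)\le10\,U(R)+2^{1-k}.
\]
On the other hand, every estimator $\widetilde f$ that sees $f$ only on $S_{1/10}$ satisfies
\[
\E\sup_{f\in\mathcal F(R)}\pi\big(|\widetilde f-f|\big)\ge\frac{U(R)}{12p}.
\]
\end{theorem}

So if $U(R)\le\epsilon/20$, an expected number of at most $4n\lceil\log_2(4/\epsilon)\rceil$ labels gives error $\epsilon$. If $U(R)>12p\epsilon$, no method attains that error at rate $\beta/10$. The term $2^{1-k}$ accounts for tight clusters that happen to receive no label.

The supremum in Theorem~\ref{thm:unif} is inside the expectation, so one labeled set must serve all targets. For a target fixed in advance, the relevant quantity is
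\[
\Gamma(f)=\frac1M\min_g\big\{J(g)+m(|f-g|^p)\big\}.
\]

\begin{theorem}\label{thm:fixed}
Suppose that the labels are noiseless with target $f:V\to[-1,1]$. For every integer $k\ge1$ and every $\theta\in(0,1]$,
\[
\E\,\mb\big(|\fh_{4k}-f|\big)\le51\big(k\Gamma(f)\big)^{1/p}+2^{1-k},
\qquad
\Gamma(f)^{1/p}\le2\theta^{1/p}+2\Big(\E\,\mb\big(|\fh_\theta-f|\big)\Big)^{1/p}.
\]
\end{theorem}

Up to a rescaling of the labeling rate, interpolation therefore learns exactly those targets that are close to a function of energy much smaller than $M$. Both theorems are proved in Appendix~\ref{app:rates}.

\subsection{Main ideas of the proofs}

The optimality condition for $\psi_x$ describes a flow from $x$ into sinks distributed according to $m\psi_x^{p-1}$. These flows let us move a deterministic measure onto the random labeled set. A remainder is left over, and equation \eqref{eq:fp} is exactly the condition under which fresh labels contract it in a weighted $\ell_2$ norm. Iterating gives the upper bounds of Theorems~\ref{thm:unif} and~\ref{thm:fixed}.

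For Theorem~\ref{thm:main} we show that $g_\theta$ plus one spike per label nearly solves the nonlinear equation for $\fh_\theta$. This requires the spikes to interact little with each other and with $g_\theta$. In Euclidean space one would confine them to small disjoint balls. Here we prove instead that on any graph they can be truncated, at little cost in energy, so that every vertex is unlikely to lie under the spike of any label (Lemma~\ref{lem:loc}).

\section{Insights and predictions}

In this section we fix $p$ and consider any sequence of graphs and labeling rates.

\subsection{Noise is averaged out exactly when spikes are thin}

\begin{corollary}\label{cor:dich}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\eta\to0$.
\item[(ii)] For every fixed $\theta\in(0,1]$ and all label distributions, $\E\,\mb(|\fh_\theta-g_\theta|)\to0$.
\item[(iii)] For every fixed $\theta\in(0,1]$, the interpolant of uniform random signs satisfies $\E\,\mb(|\fh_\theta|)\to0$.
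\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main}(a) shows that (i) implies (ii), of which (iii) is a special case. If $\eta\ge\eta_0>0$ along a subsequence, part (b) with $\theta=c\eta_0^{4p^2}$ contradicts (iii).

\subsection{A spiky solution can be consistent or constant}

Let $f^\circ(x)=\arg\min_t\E|Y_x-t|^p$. This is the regression function if $p=2$ or if the noise is symmetric. Let $t^\circ=\arg\min_t\sum_xm(x)\E|Y_x-t|^p$. Finally, let $\Lambda$ be the largest constant such that $\Lambda\min_tm(|u-t|^p)\le J(u)$ for all $u$.

\begin{corollary}\label{cor:cons}
Suppose that $\eta\to0$. Then $\E\,\mb(|\fh_1-f^\circ|)\to0$ if and only if $\Gamma(f^\circ)\to0$. If $\Lambda\to\infty$, then $\E\,\mb(|\fh_1-t^\circ|)\to0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we may replace $\fh_1$ by $g=g_1$. Let $L(u)=\sum_x\mb(x)\E|Y_x-u(x)|^p$. On functions with values in $[-1,1]$, it is $C$-Lipschitz for the $\ell_1(\mb)$ norm. Uniform convexity of $|\cdot|^p$ gives
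\[
L(u)-L(f^\circ)\ge c\,\mb(|u-f^\circ|^p),\qquad L(t)-L(t^\circ)\ge c|t-t^\circ|^p\quad\text{for constants }t.
\]
Comparing $g$ with the minimizer in $\Gamma(f^\circ)\le 1$ gives $L(g)\le L(f^\circ)+C\Gamma(f^\circ)^{1/p}$, which proves sufficiency. Conversely, the optimality condition for $g$ gives
\[
J(g)=\sum_xm(x)g(x)\,\E\big[|Y_x-g(x)|^{p-2}(Y_x-g(x))\big].
\]
The expectation is a $C$-Lipschitz function of $g(x)$ that vanishes at $f^\circ(x)$. Hence $\Gamma(f^\circ)\le C\mb(|g-f^\circ|)$.

For the last claim, comparison with the zero function gives $J(g)\le M$. So $\mb(|g-t|)\le\Lambda^{-1/p}$ for some $t\in[-1,1]$. Since $L(g)\le L(t^\circ)$, we get $|t-t^\circ|^p\le C\Lambda^{-1/p}$.
\end{proof}

The degeneracy described in \cite{NSZ,ECRWJ} thus combines two effects: thin spikes, and a total label strength too small to bend the graph. Only the second is harmful in the limit.

\section{The price of spikes on geometric graphs}\label{sec:geo}

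Let the vertices be $N$ independent points in $[0,1]^d$, drawn from a density $\mu$ that is bounded above and away from zero. Let $w_{xy}=\varphi(\|x-y\|_2/h)$, where $h\le1$ and $\one\{z\le1\}\le\varphi(z)\le A\one\{z\le A\}$. Constants may now depend on $d$, $p$, $A$ and the bounds on $\mu$.

Assume that $D:=Nh^d\ge C_0\log N$ for a large constant $C_0$. Divide the cube into $\lceil2\sqrt d/h\rceil^d$ congruent cells. By the Chernoff bound, with probability at least $1-1/N$ every cell contains between $cD$ and $CD$ vertices. We fix a graph with this property, and take $\beta\equiv n/N$ and $\pi$ uniform. Define
\[
r=n^{-1/d},\qquad \ell=\max\{2,r/h\},\qquad
\rho=h\Big(\frac Nn\Big)^{1/p}+
\begin{cases}r&p\ne d,\\ r(\log\ell)^{1-1/d}&p=d.\end{cases}
\]
Let $\mathcal W(R)=\{f:|f|\le1,\ J(f)\le N^2h^{p+d}R^p\}$. This is the normalization under which $J$ approximates a multiple of $\int\|\nabla f\|_2^p\mu^2$ \cite{ECRWJ}.

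\begin{theorem}\label{thm:geo}
There is a constant $n_0$ such that the following hold for $n_0\le n\le N/20$.
\begin{enumerate}
\item[(a)] We have $\mb\asymp\pi$ and $M\asymp N^2h^{p+d}\rho^{-p}$.
\item[(b)] For noiseless labels,
\[
c\min\{1,R\rho\}\le\E\sup_{f\in\mathcal W(R)}\pi\big(|\fh_1-f|\big)\le CR\rho+Ce^{-c\sqrt n}.
\]
The lower bound holds for every estimator.
\item[(c)] If $n\to\infty$ and $n/N\to0$, then $\eta\to0$ if and only if $\rho/r\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:geo}. The length $r$ is the spacing of the labels, and $h(N/n)^{1/p}$ is the price of spikes. A fixed Lipschitz target belongs to $\mathcal W(R)$ for a fixed $R$, so it is recovered as soon as $n\to\infty$ and $\beta\gg h^p$.

With noise, suppose that $f^\circ$ is a fixed Lipschitz function. Then $\Gamma(f^\circ)\le J(f^\circ)/M=O(\rho^p)$. Corollary~\ref{cor:cons} shows that exact interpolation is consistent throughout the window $r\ll\rho\ll1$. The first inequality is automatic for $p\le d$, because then $\rho/r\ge D^{1/d}$.

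To locate the transition, let $n$ and $D$ be fixed positive powers of $N$ with $nD\ll N$, and put
\[
p^*=\frac{d}{1-\log D/\log(N/n)} .
\]
For $2\le p<p^*$, the spikes are thin and noise is averaged out. For $p\ge\max\{2,p^*\}$, the noiseless rate is $n^{-1/d}$ and the conditions of Corollary~\ref{cor:dich} fail. In particular, the choice $p=d+1$ still produces thin spikes when $D\gg(N/n)^{1/(d+1)}$.

\section{Related work}

A phase transition for $p$-resistances on geometric graphs was found in \cite{AL}. For finitely many labels, Slep\v{c}ev and Thorpe \cite{ST} showed that $p>d$ prevents spikes only under a bandwidth restriction, with threshold $Nh^p\asymp1$. The closest work on growing label sets is \cite{CST}, where the labels lie in a subdomain or near the boundary. For labels in a subdomain, it proves degeneracy for $\beta\ll h^p$. It proves well-posedness for $p=2$ and $\beta\gg h^2$, with uniform error bounds, under bandwidth conditions stronger than connectivity. The game-theoretic $p$-Laplacian \cite{Cal} is a different graph operator. Calder and Drenska \cite{CD} bound its error on general graphs using the proportion of labeled neighbors of each vertex. We know of no earlier counterpart to Theorems~\ref{thm:main}--\ref{thm:fixed} for general graphs.

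That many small Dirichlet conditions act like a potential is classical in Euclidean domains, under the names of crushed ice and the strange term \cite{Kac,RT,CM}. See \cite{DM} for nonlinear equations and \cite{GHV} for general random holes. Our use of a corrected approximate solution follows the oscillating test function method of that literature. Equation \eqref{eq:fp} is a nonlinear version of the coherent potential approximation in physics \cite{Sov}.

For $p=2$, equation \eqref{eq:fp} gives $m(x)[(L+\operatorname{diag}m)^{-1}]_{xx}=\beta(x)$, where $L$ is the graph Laplacian. The left side is a ridge leverage score \cite{EM}. It is also the probability that $x$ is a root of a random spanning forest, and such forests give unbiased estimates of Tikhonov smoothers \cite{PABT}. Related self-induced penalties arise for determinantal sampling \cite{FSS} and, under concentration assumptions on the features, in kernel regression \cite{MS}. All of these concern linear estimators. The observation that spiky interpolation can be consistent, and its link to label propagation, appear in \cite{BHM}.

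\section{Conclusion and open problems}

One fixed point equation determines when $\ell_p$-based interpolation averages noise, what it computes in that case, and how many labels it needs. Since $\eta$ and $U(R)$ depend only on the graph and the sampling design, exponents can be compared without estimating a dimension.

Several questions remain. We have not optimized the exponents in Theorem~\ref{thm:main}, and its converse is proved at a thinned rate $\theta\beta$ rather than at $\beta$ itself. Theorems~\ref{thm:main} and~\ref{thm:fixed} weight the error by $\mb$, and it would be useful to know when other weights are allowed. The range $1<p<2$ needs new ideas, since the moment inequality we use requires $q\le2$. The case $p=\infty$ is also not covered.

\appendix

\section{Proof of Lemma~\ref{lem:fp} and auxiliary results}\label{app:tools}

Orient the edges arbitrarily and put $\nabla u(e)=w_e(u(y)-u(y'))$ for $e=(y,y')$, so that $J(u)=\|\nabla u\|_p^p$. Write $t^\sharp=|t|^{p-2}t$, and define $\Delta u$ by $\ip{\Delta u}{v}=\ip{(\nabla u)^\sharp}{\nabla v}$. The gradient of $J$ is $p\Delta u$, and the entries of $\Delta u$ sum to zero.

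\subsection{Proof of Lemma~\ref{lem:fp}}

The map $T$ is monotone, and it is concave and hence continuous on the positive orthant. We claim that $T(tb)>tTb$ at every vertex when $0<t<1$. The minimizer $\psi$ for $T(tb)(x)$ gives $T(tb)(x)\ge tTb(x)+(1-t)J(\psi)$. Since $n>1$, some $y\ne x$ has $\beta(y)>0$, and the optimality condition at $y$ rules out $\psi\equiv1$. So $J(\psi)>0$, proving the claim.

Suppose that $b\le Tb$ and $b'\ge Tb'$. If $t=\min(b'/b)<1$, then $b'\ge T(tb)>tb$ everywhere, a contradiction. Hence $b\le b'$, which gives uniqueness and comparison.

For small $t$ the constant function $t$ satisfies $Tt\ge t$. Indeed, the minimizer has $J(\psi)\le tn$, so $\psi\to1$ and $Tt/t\to n>1$ as $t\to0$. Taking $\psi=\one_{\{x\}}$ shows that $Tb_0\le b_0$. The iterates of $b_0$ therefore decrease and stay above a small constant. Their limit is a fixed point. \qed

\subsection{Elementary inequalities}

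For all $u,u'$,
\begin{equation}\label{eq:mono}
\ip{\Delta u-\Delta u'}{(u-u')_+}\ge2^{2-p}J\big((u-u')_+\big).
\end{equation}
This follows from $(s^\sharp-t^\sharp)(s-t)\ge2^{2-p}|s-t|^p$, since on each edge $\nabla(u-u')_+$ equals $\nabla(u-u')$ times a number in $[0,1]$. The triangle inequality in $\ell_p$, applied on each edge, gives
\begin{equation}\label{eq:sub}
\En\Big(\big(\textstyle\sum_ic_iu_i^p\big)^{1/p}\Big)\le\sum_ic_i\En(u_i)\qquad(c_i\ge0,\ u_i\ge0).
\end{equation}
On any measure space, the mean value theorem and H\"older's inequality give
\begin{equation}\label{eq:lip}
\|X^\sharp-X'^\sharp\|_q\le(p-1)\|X-X'\|_p\big(\|X\|_p+\|X'\|_p\big)^{p-2}.
\end{equation}

The interpolant satisfies $\ip{\Delta\fh}{v}=0$ whenever $v$ vanishes on $S$. Also, convexity of $|\cdot|^p$ gives $J(u\vee u')+J(u\wedge u')\le J(u)+J(u')$. If $W\ge Y$ on $S$, then $\fh\wedge W$ is feasible in \eqref{eq:interp}, and so
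\begin{equation}\label{eq:lattice}
J(\fh\vee W)\le J(W).
\end{equation}
Symmetrically, $J(\fh\wedge W)\le J(W)$ if $W\le Y$ on $S$.

By truncation, $0\le\psi_x\le1$. The optimality condition for $\psi_x$, its sum over $V$, and the definition of $a$ give
\begin{equation}\label{eq:EL}
\Delta\psi_x+m\psi_x^{p-1}=a(x)\one_{\{x\}},\qquad m(\psi_x^{p-1})=a(x),\qquad a(x)|u(x)|^p\le\En(u).
\end{equation}
Testing the first identity against $\psi_x\wedge\tau$ yields
\begin{equation}\label{eq:low}
\En(\psi_x\wedge\tau)\le\tau a(x)\qquad(0<\tau\le1).
\end{equation}

Call $u\ge0$ a \emph{supersolution} if $u\not\equiv0$ and $\Delta u+mu^{p-1}\ge0$. The constant $1$ is an example. A supersolution is positive, because a zero would spread to all its neighbors. Moreover,
\begin{equation}\label{eq:comp}
u\ge u(x)\psi_x\qquad\text{for every }x.
\end{equation}
To see this, put $\psi=u(x)\psi_x$ and $v=(\psi-u)_+$. Since $v(x)=0$, we have $\ip{\Delta\psi-\Delta u}{v}\le-m((\psi^{p-1}-u^{p-1})v)\le0$. By \eqref{eq:mono}, $v$ is constant and hence zero.

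Finally, the von Bahr--Esseen inequality \cite{vBE} states that independent centered variables satisfy
\begin{equation}\label{eq:vbe}
\E\Big|\sum_iZ_i\Big|^q\le2\sum_i\E|Z_i|^q\qquad(1\le q\le2).
\end{equation}
For independent Poisson variables $\xi_i$ with means $\lambda_i$, it implies $\E|\sum c_i(\xi_i-\lambda_i)|^q\le2\sum|c_i|^q\lambda_i$. Indeed, split each $\xi_i$ into $j$ independent identically distributed Poisson pieces and let $j\to\infty$, using $q>1$.

\subsection{Moving a measure onto the labels}

\begin{lemma}\label{lem:step}
Let $\xi(x)$ be independent Poisson variables with means $\kappa\beta(x)$, and let $\gamma:V\to\R$. There are random $F:E\to\R$ and $\gamma':V\to\R$, determined by $\xi$ and $\gamma$, such that
\[
m(\gamma v)=\ip{F}{\nabla v}+m(\gamma'v)\qquad\text{for every $v$ vanishing on $\{\xi>0\}$.}
\]
They satisfy
\[
\E\|F\|_q^q\le2\kappa^{1-q}m(|\gamma|^q),\qquad
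\E\,m(|\gamma'|^q)\le2\kappa^{1-q}\sum_x\beta(x)|\gamma(x)|^qm(\psi_x^p).
\]
For every supersolution $u$ and every $s\in[0,p-1]$,
\begin{equation}\label{eq:contract}
\E\,m(\gamma'^2u^{-s})\le\kappa^{-1}m(\gamma^2u^{-s}).
\end{equation}
\end{lemma}

\begin{proof}
Put $z_x=\gamma(x)(\beta(x)-\xi(x)/\kappa)$, $F=\sum_xz_x(\nabla\psi_x)^\sharp$ and $\gamma'=\sum_xz_x\psi_x^{p-1}$. By \eqref{eq:EL}, $\ip{F}{\nabla v}+m(\gamma'v)=\sum_xz_xa(x)v(x)=m(\gamma v)$. The two moment bounds follow coordinatewise from the Poisson form of \eqref{eq:vbe}, with $J(\psi_x)\le a(x)$. Next,
\[
\E\,m(\gamma'^2u^{-s})=\kappa^{-1}\sum_x\beta(x)\gamma(x)^2\,m(\psi_x^{2p-2}u^{-s}).
\]
By \eqref{eq:comp}, $\psi_x^{2p-2}u^{-s}\le u(x)^{-s}\psi_x^{p-1}$. The identity $m(\psi_x^{p-1})=a(x)$ now gives \eqref{eq:contract}.
\end{proof}

Since $1-e^{-t}\le\min\{1,t\}$, independent Poisson samples of total intensity at most $\theta\beta$ can be coupled with $S_\theta$ so that their supports lie in $S_\theta$. We use this coupling without further comment.

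\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof relies on the following lemma, which we establish at the end of this appendix.

\begin{lemma}\label{lem:loc}
For each $\delta\in(0,1]$ there are functions $0\le\chi_x\le\psi_x$ such that
\[
\sum_x\beta(x)\En(\psi_x-\chi_x)\le C\delta M,\qquad
\sum_x\beta(x)\one\{\chi_x(y)>0\}\le\eta\,\delta^{-3p}\quad\text{for every }y\in V.
\]
\end{lemma}

Apply it with $\delta=(\theta\eta)^{1/(4p)}$, so that $\theta\eta\delta^{-3p}\le\delta$. Write $S=S_\theta$, $\fh=\fh_\theta$, $g=g_\theta$ and $\xi_x=\one\{x\in S\}$. For a vertex $y$, let $\Nc(y)$ count the $x\in S$ with $\chi_x(y)>0$. For an edge $e$, let $\Nc(e)$ count the $x\in S$ for which $\chi_x$ is positive at an endpoint of $e$. These are sums of independent Bernoulli variables with total mean at most $2\delta$. Any such sum has $p$th moment at most $C\delta$.

For a random edge function $X$, put $[X]_s=(\E\|X\|_s^s/(\theta M))^{1/s}$. Comparison with zero in \eqref{eq:smoother} gives $[\nabla g]_p\le1$. The lemma gives $\sum_x\beta(x)J(\chi_x)\le CM$.

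\paragraph{Step 1: A flow with no sources off $S$ except a small one.}
Let $r_x=Y_x-g(x)\in[-2,2]$. The optimality condition for $g$ is $\Delta g(x)=\theta m(x)\E r_x^\sharp$. The variables $z_x=\xi_xr_x^\sharp-\theta\beta(x)\E r_x^\sharp$ are independent and centered, with $\E|z_x|^q\le C\theta\beta(x)$. Define
\[
\Phi=\sum_x\xi_xr_x\chi_x,\qquad
F=(\nabla g)^\sharp+\sum_xz_x(\nabla\psi_x)^\sharp,\qquad
Z=\sum_xz_x\psi_x^{p-1}.
\]
If $v$ vanishes on $S$, then $\sum_xz_xa(x)v(x)=-\ip{\Delta g}{v}$. So \eqref{eq:EL} gives
\begin{equation}\label{eq:flow}
\ip{F}{\nabla v}=-m(Zv).
\end{equation}
By \eqref{eq:vbe}, \eqref{eq:eta} and $|\Phi|\le2\Nc$,
\begin{equation}\label{eq:ZPhi}
\E\,m(|Z|^q)\le C\theta\eta M,\qquad\E\,m(|\Phi|^p)\le C\delta M.
\end{equation}

\paragraph{Step 2: The flow of $g+\Phi$ is close to $F$.} We claim that
\begin{equation}\label{eq:close}
[\nabla\Phi]_p\le C,\qquad\big[(\nabla g+\nabla\Phi)^\sharp-F\big]_q\le C\delta^{1/p}.
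\end{equation}
Put $d_x=r_x\nabla\chi_x$. On each edge, both $|\nabla\Phi|^p$ and $|\sum_x\xi_xd_x^\sharp|^q$ are at most $2^p\Nc^{p-1}\sum_x\xi_x|\nabla\chi_x|^p$. If $\nabla\chi_x(e)\ne0$, then given $\xi_x=1$ the variable $\Nc(e)-1$ is a Bernoulli sum with mean at most $2\delta$. Hence $\E[\Nc^{p-1}\one\{\Nc\ge2\}\mid\xi_x=1]\le C\delta$. On edges with $\Nc\le1$ we have $(\nabla\Phi)^\sharp=\sum_x\xi_xd_x^\sharp$. Therefore $[\nabla\Phi]_p\le C$ and
\[
\Big[(\nabla\Phi)^\sharp-\sum_x\xi_xd_x^\sharp\Big]_q\le C\delta^{1/q}\le C\delta^{1/p}.
\]
Next, $X=\one\{\Nc\ge1\}\nabla g$ has $[X]_p^p\le2\delta$, because $g$ is deterministic. Since $\nabla\Phi=0$ where $\Nc=0$, inequality \eqref{eq:lip} gives
\[
\big[(\nabla g+\nabla\Phi)^\sharp-(\nabla g)^\sharp-(\nabla\Phi)^\sharp\big]_q
=\big[(X+\nabla\Phi)^\sharp-(\nabla\Phi)^\sharp-X^\sharp\big]_q\le C\delta^{1/p}.
\]
It remains to bound
\[
\sum_x\xi_xd_x^\sharp-\sum_xz_x(\nabla\psi_x)^\sharp
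=\sum_x\theta\beta(x)(\E r_x^\sharp)(\nabla\chi_x)^\sharp+\sum_xz_x\big((\nabla\chi_x)^\sharp-(\nabla\psi_x)^\sharp\big).
\]
On a given edge, the first sum on the right runs over a set of $\theta\beta$-measure at most $2\delta$. By H\"older's inequality, its $q$th power is at most $C\delta^{q-1}\sum_x\theta\beta(x)|\nabla\chi_x|^p$. So its $[\cdot]_q$ norm is at most $C\delta^{1/p}$. For the second sum, apply \eqref{eq:vbe}, and then \eqref{eq:lip} on $V\times E$ with weights $\beta(x)/M$. Lemma~\ref{lem:loc} again gives $C\delta^{1/p}$. This proves \eqref{eq:close}.

\paragraph{Step 3: Correcting the values at the labels.}
For $x\in S$, the mismatch $\epsilon_x=g(x)+\Phi(x)-Y_x$ satisfies
\[
|\epsilon_x|\le2\big(1-\chi_x(x)\big)+2\sum_{x'\ne x}\xi_{x'}\one\{\chi_{x'}(x)>0\}.
\]
The last sum is independent of $\xi_x$. Also $a(x)(1-\chi_x(x))^p\le\En(\psi_x-\chi_x)$ by \eqref{eq:EL}. Thus \eqref{eq:sub} shows that $s=(\sum_{x\in S}|\epsilon_x|^p\psi_x^p)^{1/p}$ satisfies
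\begin{equation}\label{eq:s}
\E\,\En(s)\le C\delta\theta M.
\end{equation}
Let $W_\pm=g+\Phi\pm s$. Then $W_-\le Y\le W_+$ on $S$. So $v_+=(\fh-W_+)_+$ and $v_-=(W_--\fh)_+$ vanish on $S$, and
\begin{equation}\label{eq:decomp}
\big|\fh-g-\Phi-(v_+-v_-)\big|\le s,\qquad 0\le v_\pm\le2+|\Phi|.
\end{equation}
By \eqref{eq:close}, \eqref{eq:s} and \eqref{eq:lip}, the errors $Q_\pm=(\nabla W_\pm)^\sharp-F$ satisfy $[Q_\pm]_q\le C\delta^{1/p}$.

\paragraph{Step 4: The basic inequality.}
Since $\ip{\Delta\fh}{v_\pm}=0$, relations \eqref{eq:mono} and \eqref{eq:flow} give
\[
2^{2-p}J(v_\pm)\le\mp\ip{\Delta W_\pm}{v_\pm}=\pm m(Zv_\pm)\mp\ip{Q_\pm}{\nabla v_\pm}.
\]
Add the two inequalities, and absorb the terms $\nabla v_\pm$ by Young's inequality. By \eqref{eq:ZPhi} and \eqref{eq:s}, $\E\,m(|Z|s)\le C\delta^{1/p}\theta M$. Using \eqref{eq:decomp}, we arrive at
\begin{equation}\label{eq:basic}
c\,\E\big[J(v_+)+J(v_-)\big]\le\E\,m\big(Z(\fh-g-\Phi)\big)+C\delta^{1/p}\theta M.
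\end{equation}
Both parts of the theorem follow from this inequality.

\paragraph{Proof of part (a).}
By \eqref{eq:ZPhi} and $|\fh-g|\le2$, the first term on the right of \eqref{eq:basic} is at most $C(\theta\eta)^{1/q}M$. Hence $\E J(v_\pm)\le C\delta^{1/p}M$. Also $\E\,m(v_\pm^p)\le CM$ by \eqref{eq:decomp}. Lemma~\ref{lem:step} with $\gamma\equiv1$ and $\kappa=\theta$, followed by H\"older's inequality, gives
\[
\E\,\mb(v_\pm)\le C\theta^{-1/p}\big(\delta^{1/p^2}+\eta^{1/q}\big).
\]
Finally, $|\fh-g|\le v_++v_-+|\Phi|+s$ and $\E\,\mb(|\Phi|+s)\le C\delta^{1/p}$. The claim follows because $\delta\le\eta^{1/(4p)}$.

\paragraph{Proof of part (b).}
By symmetry and uniqueness, $g=0$, and so $z_x=\xi_xY_x$. Independence, H\"older's inequality and Lemma~\ref{lem:loc} give
\[
\E\,m(Z\Phi)=\theta\sum_x\beta(x)\,m(\psi_x^{p-1}\chi_x)\ge\theta M(\eta-C\delta^{1/p}).
\]
The left side of \eqref{eq:basic} is nonnegative, so $\E\,m(Z\fh)\ge\theta M(\eta-C\delta^{1/p})$. As $\delta^{1/p}\le\theta^{1/(4p^2)}$, this is at least $\theta\eta M/2$ when $\theta\le c\eta^{4p^2}$. H\"older's inequality and \eqref{eq:ZPhi} then give $\E\,\mb(|\fh|^p)\ge c\theta\eta$. We conclude using $|\fh|\le1$. \qed

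\paragraph{Proof of Lemma~\ref{lem:loc}.}
Define
\[
H(y)=\Big(\sum_x\beta(x)\psi_x(y)^p\Big)^{1/p},\qquad B(e)=\Big(\sum_x\beta(x)|\nabla\psi_x(e)|^p\Big)^{1/p}.
\]
Then $H>0$, $|\nabla H|\le B$ and $m(H^p)=\eta M$. We first prove an estimate of Caccioppoli type. Test \eqref{eq:EL} against $\psi_x\sqrt H$, multiply by $\beta(x)$ and sum over $x$. With Jensen's inequality, this gives
\begin{equation}\label{eq:cacc}
\sum_e\sum_x\beta(x)(\nabla\psi_x)^\sharp\,\nabla(\psi_x\sqrt H)+m(H^{p+1/2})=m(\sqrt H)\le M\eta^{1/(2p)}.
\end{equation}
Orient each edge $e=(y,y')$ so that $H(y)\ge H(y')$. Then
\[
\nabla(\psi_x\sqrt H)=\sqrt{H(y)}\,\nabla\psi_x+\psi_x(y')\nabla\sqrt H,
\]
and
\[
0\le H(y')\nabla\sqrt H=\frac{H(y')\,\nabla H}{\sqrt{H(y)}+\sqrt{H(y')}}\le\tfrac12\sqrt{H(y)}\,B.
\]
By H\"older's inequality, the contribution of $e$ to \eqref{eq:cacc} is at least
\[
\sqrt{H(y)}B^p-B^{p-1}H(y')\nabla\sqrt H\ge\tfrac12\sqrt{H(y)}\,B^p.
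\]
Let $t=\eta^{1/p}\delta^{-2}$. Call a vertex \emph{high} if $H>t$ there, and call an edge high if it has a high endpoint. Then \eqref{eq:cacc} implies
\begin{equation}\label{eq:high}
\tfrac12\sum_{e\text{ high}}B(e)^p+m\big(H^p\one\{H>t\}\big)\le\delta M.
\end{equation}

Now set $\chi_x=(\psi_x-\delta\max\{1,H/t\})_+$. If $\chi_x(y)>0$, then $\psi_x(y)>\delta H(y)/t$. By Markov's inequality, the set of such $x$ has $\beta$-measure at most $(t/\delta)^p=\eta\delta^{-3p}$. This is the second claim.

At vertices that are not high, $\psi_x-\chi_x=\psi_x\wedge\delta$. By \eqref{eq:low}, the vertices and edges that are not high contribute at most $\delta M$ to $\sum_x\beta(x)\En(\psi_x-\chi_x)$. By \eqref{eq:high}, the high vertices contribute at most $\delta M$.

On a high edge, $|\nabla\chi_x|\le|\nabla\psi_x|+(\delta/t)B$. Moreover $\nabla\chi_x=0$ outside a set of $x$ of $\beta$-measure $2(t/\delta)^p$. Hence $\sum_x\beta(x)|\nabla(\psi_x-\chi_x)|^p\le(4B)^p$, and \eqref{eq:high} completes the proof. \qed

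\section{Proofs of Theorems~\ref{thm:unif} and~\ref{thm:fixed}}\label{app:rates}

\begin{lemma}\label{lem:iter}
Let $u$ be a supersolution and $k\ge1$. There are random variables $X,X'\ge0$ with $(\E X^q)^{1/q}\le4m(u^p)^{1/q}$ and $\E X'\le2^{-k}m(u^{p-1})$ such that
\[
m(u^{p-1}v)\le X\|\nabla v\|_p+X'\|v\|_\infty\qquad\text{for every $v$ vanishing on $S_{4k}$.}
\]
\end{lemma}

\begin{proof}
Start from $\gamma_0=u^{p-1}$ and apply Lemma~\ref{lem:step} $k$ times, with independent samples and $\kappa=4$. This produces $F_0,\dots,F_{k-1}$ and $\gamma_1,\dots,\gamma_k$. Take $X=\sum_j\|F_j\|_q$ and $X'=m(|\gamma_k|)$. By H\"older's inequality,
\[
m(|\gamma_j|^q)\le m(u^p)^{1-q/2}m(\gamma_j^2u^{2-p})^{q/2},\qquad
m(|\gamma_k|)\le m(u^{p-1})^{1/2}m(\gamma_k^2u^{1-p})^{1/2}.
\]
By \eqref{eq:contract}, $\E\,m(\gamma_j^2u^{2-p})\le4^{-j}m(u^p)$ and $\E\,m(\gamma_k^2u^{1-p})\le4^{-k}m(u^{p-1})$. The bound on $X'$ follows. So does $(\E\|F_j\|_q^q)^{1/q}\le2^{1-j}m(u^p)^{1/q}$, which we sum over $j$.
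\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:unif}}

The constraint $u\ge0$ in the definition of $U(R)$ is redundant, since $u$ can be replaced by $u_+$. The remaining constraints hold strictly at zero. So a nonnegative maximizer $u$ satisfies the Karush--Kuhn--Tucker conditions
\[
\pi=\lambda(\Delta u+mu^{p-1})+\nu,\qquad\lambda\ge0,\qquad\lambda\big(\En(u)-R^p\big)=0,
\]
where $\nu\ge0$ is supported on $\{u=1\}$. Testing against $u$ and against $1$ gives
\[
U(R)=\lambda R^p+\nu(1),\qquad\lambda m(u^{p-1})\le1.
\]
If $\lambda=0$, then $U(R)=1$ and there is nothing to prove. Otherwise $u$ is a supersolution: on $\{u<1\}$ this follows from $\pi\ge0$, and on $\{u=1\}$ from $\Delta u\ge0$ at a maximum.

For $f\in\mathcal F(R)$, the function $v=|\fh_{4k}-f|$ vanishes on $S_{4k}$ and is at most $2$. Since $J(\fh_{4k})\le J(f)$, we have $\|\nabla v\|_p\le2R$. Lemma~\ref{lem:iter} gives, simultaneously for all $f$,
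\[
\pi(v)\le2\lambda R^p+2\nu(1)+2\lambda(RX+X').
\]
The expectation of the right side is at most $2U(R)+8\lambda R^p+2^{1-k}\le10U(R)+2^{1-k}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:unif}}

Let $u$ attain $U(R)$, and define the linear operator $K\omega=\sum_x\beta(x)\omega(x)\psi_x^p$. By \eqref{eq:sub}, every $\omega\ge0$ satisfies $\En((K\omega)^{1/p})\le m(\omega)\le\En(\omega^{1/p})$. As in Rubio de Francia's iteration, put $\omega=\sum_{j\ge0}2^{-j}K^j(u^p)$. The series converges by the last inequality in \eqref{eq:EL}, and
\[
\omega\ge u^p,\qquad K\omega\le2\omega,\qquad\En(\omega^{1/p})\le2R^p.
\]
Let $S=S_{1/10}$ and $\sigma=\sum_{x\in S}\omega(x)\psi_x^p$. Then $\sigma\ge\omega$ on $S$, $\E\sigma\le\omega/5$, and $\E\,\En(\sigma^{1/p})\le R^p/5$. The event $\mathcal A=\{\En(\sigma^{1/p})\le2R^p\}$ has probability at least $9/10$. On it, the function
\[
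v=\tfrac13\min\big\{1,(\omega^{1/p}-\sigma^{1/p})_+\big\}
\]
vanishes on $S$ and lies in $\mathcal F(R)$, because $2\cdot2^{1/p}\le3$. The targets $v$ and $-v$ produce the same data, so one of them is estimated with error at least $\pi(v)$.

For each $y$, Markov's inequality gives $\sigma(y)\le\omega(y)/2$ with probability at least $3/5$. In that case $v(y)\ge\frac13(1-2^{-1/p})u(y)\ge u(y)/(6p)$. Thus $\E[\one_{\mathcal A}v(y)]\ge u(y)/(12p)$, and we sum against $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $g$, with $|g|\le1$, attain $\Gamma=\Gamma(f)$. Put $s=(\sum_{x\in S_{4k}}|f(x)-g(x)|^p\psi_x^p)^{1/p}$. Then $\E\,\En(s)\le4k\Gamma M$, and $g-s\le f\le g+s$ on $S_{4k}$. The function
\[
v=(\fh_{4k}-g-s)_++(g-s-\fh_{4k})_+
\]
vanishes on $S_{4k}$ and is at most $2$. By \eqref{eq:lattice} and its symmetric version, $\|\nabla v\|_p\le4(\|\nabla g\|_p+\|\nabla s\|_p)$. Lemma~\ref{lem:iter} with $u\equiv1$ and H\"older's inequality give
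\[
\E\,\mb(v)\le16\big(1+(4k)^{1/p}\big)\Gamma^{1/p}+2^{1-k}.
\]
The first claim follows from $|\fh_{4k}-f|\le v+s+|f-g|$ and $1+(4k)^{1/p}\le3k^{1/p}$.

For the second claim, put $s=(\sum_{x\in S_\theta}\psi_x^p)^{1/p}$ and $g=\fh_\theta\vee(2s-1)$. Then $\E\,\En(s)\le\theta M$ and $|g-\fh_\theta|\le2s$, while \eqref{eq:lattice} gives $J(g)\le2^pJ(s)$. Using $g$ in the definition of $\Gamma$,
\[
(M\Gamma)^{1/p}\le2\En(s)^{1/p}+m(|\fh_\theta-f|^p)^{1/p}.
\]
Take expectations and use $|\fh_\theta-f|\le2$. \qed

\section{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

Every vertex has at most $CD$ neighbors. Two vertices in the same cell or in face-adjacent cells are joined by an edge of weight at least $1$.

Let $Q$ be a cube made of $k^d$ cells, and let $J_Q$ be the part of $J$ coming from edges inside $Q$. Write $\bar u_z$ for the average of $u$ over the cell $z$, and $u_Q$ for the mean of these averages over $Q$. Jensen's inequality gives
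\[
\sum_{z\sim z'}|\bar u_z-\bar u_{z'}|^p\le CJ_Q(u)/D^2,\qquad\sum_z\sum_{y\in z}|u(y)-\bar u_z|^p\le CJ_Q(u)/D.
\]
Together with the Poincar\'e inequality on $\{1,\dots,k\}^d$, these imply
\begin{equation}\label{eq:poinc}
\sum_{y\in Q}|u(y)-u_Q|^p\le Ck^pJ_Q(u)/D.
\end{equation}

Put $\alpha=(d-1)/(p-1)$ and $\sigma(k)=\sum_{1\le j\le k}j^{-\alpha}$. Join the cell of $x\in Q$ to a uniformly random cell of $Q$ by a lattice path in $Q$ that stays within bounded distance of the straight segment. A lattice edge at distance $j$ from the start is used with probability at most $C(1+j)^{1-d}$. The $q$th powers of these probabilities sum to at most $C\sigma(k)$. H\"older's inequality gives
\begin{equation}\label{eq:morrey}
|u(x)-u_Q|^p\le C\big(D^{-1}+D^{-2}\sigma(k)^{p-1}\big)J(u).
\end{equation}

For $K\ge1$, a \emph{$K$-cube} is a cube of cells with $k=\lceil K\ell\rceil$, or the whole domain if that is smaller. Since $\beta D\ell^d\ge1$, it has $\beta$-measure at least $\min\{n,cK^d\}$.

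\paragraph{Proof of part (a).}
We show, for all $n_0\le n\le N/2$, that
\[
a(x)\asymp a_0:=\min\{D,\ D^2\sigma(\ell)^{1-p}\}.
\]
Lemma~\ref{lem:fp} gives $a\le b_0\le CD$, which is the required upper bound if $\ell$ is bounded. So let $\epsilon$ be a small constant, suppose that $\ell\ge1/\epsilon$, and put $k=\lfloor\epsilon\ell\rfloor$. Let $\psi$ be the function of $\|y-x\|_2/h$ that falls from $1$ at $0$ to $0$ at $k$, with slope $-j^{-\alpha}/\sigma(k)$ on $[j-1,j]$. Then $\beta(\psi^p)\le C\epsilon^d\le1/2$, and
\[
J(\psi)\le CD^2\sigma(k)^{-p}\sum_{j\le k}j^{d-1-\alpha p}\le CD^2\sigma(\ell)^{1-p}.
\]
A large constant multiple $b$ of $D^2\sigma(\ell)^{1-p}$ therefore satisfies $Tb\le b$. Hence $a\le Ca_0$.

Conversely, let $\psi(x)=1$ and let $Q$ be a $K$-cube containing $x$. If $\psi_Q\ge1/2$, then $\beta(|\psi|^p)\ge c\min\{n,K^d\}\ge1$, provided that $K$ and $n_0$ are large constants. Otherwise \eqref{eq:morrey} gives $J(\psi)\ge ca_0$. So $b\equiv ca_0$ satisfies $Tb\ge b$, and $a\ge ca_0$.

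It follows that $\mb\asymp\pi$ and $M\asymp na_0$. Therefore
\[
N^2h^{p+d}/M\asymp Nh^p/n+h^{p-d}\sigma(\ell)^{p-1}/n.
\]
The factor $\sigma(\ell)^{p-1}$ is of order $1$, $(\log\ell)^{d-1}$ or $\ell^{p-d}$, according as $p<d$, $p=d$ or $p>d$. In each case the right side is of order $\rho^p$. Here we use $h\le h(N/n)^{1/p}$, and $r\le h(N/n)^{1/p}$ for $p\le d$. We record the equivalent form
\begin{equation}\label{eq:scale}
\beta a_0/D\asymp(h/\rho)^p.
\end{equation}

\paragraph{Proof of part (b).}
Put $R'=R(N^2h^{p+d})^{1/p}$. For the lower bound, apply Theorem~\ref{thm:unif} at the rate $10\beta$, which changes $\rho$ by a bounded factor. Constant functions show that $U(R')\ge c\min\{1,R\rho\}$.

For the upper bound, we iterate Lemma~\ref{lem:step} at decreasing rates, which avoids a logarithmic loss. Let $C_1\ge1$ be such that $C_1^{-1}\le\mb/\pi\le C_1$ in part (a), and put $\kappa=4C_1^2$. Let $n_j=n/(2\kappa(j+1)^2)$ for $0\le j<k$, where $k=\lfloor(n/(2\kappa n_0))^{1/2}\rfloor$. Then $n_j\ge n_0$ and $\sum_j\kappa n_j\le n$. Let $m_j$, $M_j$ and $\rho_j$ correspond to the rate $n_j/N$.

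Start with $\gamma_0=1$. At step $j$, apply the lemma at rate $n_j/N$ to the function $\gamma_j\pi/m_j$, and write the output as $\gamma_{j+1}\pi/m_j$. Every $v$ vanishing on $S_1$ then satisfies
\[
\pi(v)=\sum_{j<k}\ip{F_j}{\nabla v}+\pi(\gamma_kv).
\]
Inequality \eqref{eq:contract} with $s=0$ gives $\E\,\pi(\gamma_{j+1}^2)\le C_1^2\kappa^{-1}\E\,\pi(\gamma_j^2)$. Thus $\E\,\pi(\gamma_j^2)\le4^{-j}$ and $\E\|F_j\|_q\le C2^{-j}M_j^{-1/p}$. Take $v=|\fh_1-f|$. Since $\rho_j\le C(j+1)^3\rho$, the expected supremum is at most
\[
CR\sum_j2^{-j}\rho_j+2^{1-k}\le CR\rho+Ce^{-c\sqrt n}.
\]

\paragraph{Proof of part (c).}
By part (a) and \eqref{eq:EL}, $\beta(\psi_x^{p-1})\asymp1$, and $\eta$ is comparable to the average of $\beta(\psi_x^p)$ over $x$. Also $h/\rho\le(n/N)^{1/p}\to0$.

Suppose that $\rho/r\to\infty$, and fix $\tau\in(0,1)$. The support of $v=(\psi_x-\tau)_+$ has $\beta$-measure at most $C\tau^{1-p}$. For $K=K(\tau)$ and $n$ large, $v$ therefore vanishes on at least half of the vertices of every $K$-cube. Cover the domain by such cubes with bounded overlap. Then \eqref{eq:poinc} and \eqref{eq:scale} give
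\[
\beta(v^p)\le C_\tau\beta\ell^pa_0/D\le C_\tau(\ell h/\rho)^p\to0.
\]
Since $\psi_x^p\le2\tau\psi_x^{p-1}+(2v)^p$, we get $\limsup\eta\le C\tau$. Now let $\tau\to0$.

Suppose instead that $\rho/r$ is bounded along a subsequence, so that $h/r\to0$. Constants may now depend on this bound. Let $\zeta(y)=(1-\|y-x\|_2/(\epsilon r))_+$, with a constant $\epsilon$ so small that $m(\zeta)\le a(x)/2$. By \eqref{eq:EL},
\[
a(x)/2\le\ip{(\nabla\psi_x)^\sharp}{\nabla\zeta}.
\]
By \eqref{eq:scale}, the energy of $\zeta$ on the edges meeting a vertex set $V'$ is at most $C|V'|D(h/r)^p\le Ca_0\beta(\one_{V'})$. In particular, $J(\zeta)\le Ca_0$. Split the edges according to whether they meet $\{\psi_x>\tau\}$. H\"older's inequality and \eqref{eq:low} give
\[
1\le C\tau^{1/q}+C\beta\big(\one\{\psi_x>\tau\}\big)^{1/p}.
\]
For a small constant $\tau$, this yields $\beta(\psi_x^p)\ge c$ for every $x$. Hence $\eta\ge c$ along the subsequence. \qed

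\end{document}
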